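# Throughput-Optimal Multicast without Trees or Coding on Time-Varying Networks with Balanced Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multicast by plain packet forwarding over point-to-point links that change arbitrarily with time. We give a deterministic, centralized, online policy that uses neither trees nor coding. It applies when the relays, that is, the nodes outside the multicast group, are *balanced*: up to a burst $\sigma$, no relay has more opportunities to send than to receive. Full-duplex networks with symmetric link rates have this property. Suppose also that every cut is offered as much capacity as the traffic needs, up to the same burst, and that at most $\sigma$ packets are in transit to any node. Then no receiver in an $n$-node network ever lacks more than $4n^3\sigma$ packets. No spare capacity is required, and the cut condition is necessary even for coded schemes that know the future. The main idea is to split off the relays online by circulating requests among them. For bounded arrivals and link rates, we add a max-weight scheduler that handles interference. Finally, when the source has unlimited data, all other nodes are balanced and transmissions are instantaneous, we serve receivers with different, ordered demands, each at the rate that its own cuts allow. The lag in this last result is bounded in time but exponential in $n$.

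## I. Introduction and Related Work

Multicast is the task of delivering a stream of packets to a chosen group of nodes, called terminals. The other nodes serve as relays. The rate is limited by the smallest cut between the source and a terminal. Network coding attains this limit [2], and dynamic coded policies do so without knowing the traffic statistics [3]. Without coding, the natural approach is to pack Steiner trees. This is NP-hard in general and can fall short of the cut bound.

Sinha, Paschos, Li and Modiano [1] showed that trees can be avoided for broadcast on a directed acyclic graph (DAG). Their policy attains the cut bound by tracking packet deficits. They named arbitrary topologies and multicast as the next targets. Multicast brings a difficulty that broadcast does not have. A relay sees only part of the stream, so a packet handed to it must be chosen before it is known which terminal the relay will be able to serve.

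For a *fixed* network there is a classical answer, due to Bang-Jensen, Frank and Jackson [4]. If no relay has more outgoing than incoming capacity, then uncoded trees attain the cut bound. One way to see this is to *split off* each relay, pairing its incoming links with its outgoing links so that connectivity is preserved [6], [7]. Edmonds' theorem [5] then applies to the terminals.

This construction needs the whole graph in advance. Applying it to successive time windows does not solve the dynamic problem. Each window can lose a burst of capacity, and the paired links may appear in the wrong order.

We show that the classical theorem has an online counterpart with no loss of throughput. Each relay holds a nearly constant number of *requests*, each naming a terminal. When a link is activated, one request moves backward over it and at most one packet moves forward. A relay can lie inside an endangered cut only if most of its requests come from that cut. As a result, endangered cuts never cross, and one transmission can serve all those that it enters.

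Our contributions are as follows.

- We give a centralized online policy for arbitrary sequences of arrivals and link activations. If the cut condition, relay balance and the number of packets in transit are all controlled by $\sigma$, every terminal stays within $4n^3\sigma$ packets of the stream. Each decision takes time polynomial in $n$ and $\sigma$ (Theorem 1).
- For instantaneous two-way contacts, the policy matches the peak deficit of every offline coded scheme up to a factor $O(n^3)$, for any multicast group (Corollary 1). The balance assumption cannot be relaxed by any factor $1+\delta$ (Lemma 2).
- We add a scheduler for arbitrary time-varying interference, with bounded arrivals and link rates. It sustains the traffic whenever some balanced schedule meets the cut bound (Theorem 2).
- For a source with unlimited data and instantaneous transmissions, when all other nodes are balanced, we meet different ordered demands at all receivers at once, with lag $O(n^22^n\sigma)$ (Theorem 3).

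The policy of [1] was extended to stationary time-varying DAGs in [8]. For broadcast on general graphs, [9] uses exponentially many virtual queues, and random useful forwarding is throughput-optimal on wired networks [10]. For multicast, the policy of [11] uses a given list of trees. The Universal Max-Weight policy [12] solves a minimum-weight Steiner tree problem in each slot and is rate stable under i.i.d. arrivals. Static splitting-off has been used to bound the coding advantage in undirected networks [13] and to design collective communication [14].

For adversarial links and a single destination, bounded queues at full load were obtained in [15], [16]. Adversarial multicast is studied in [17], with other routing schedules as the benchmark. To our knowledge, no uncoded multicast policy was known to meet the cut bound on arbitrarily varying links with polynomial backlog.

Several of our tools are borrowed. The uncrossing of tight sets comes from Lovász's proof of Edmonds' theorem [18]. Invariants over all node sets, with allowances that depend on the size of the set, come from Anshelevich, Kempe and Kleinberg [16]. Exchanging one request for one packet is familiar from content-centric networking [19]. The scheduler uses the virtual queues of [3] and a frame argument as in [20]. The new ingredient is the conserved stock of requests, which lets us split off all relays together without knowing the future.

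Section II describes the model, and Section III gives the conditions on the input. Section IV presents the multicast policy. Section V treats interference, Section VI treats receivers with different rates, and Section VII concludes. Most proofs are in the Appendix.

## II. The Network Model

The set $V$ of $n$ nodes consists of a set $T$ of $k\ge2$ terminals and a set $H$ of $m=n-k$ relays. The input is a sequence of *events* of two kinds.

- In an **arrival**, a new packet appears at a terminal. It is wanted by every terminal.
- In an **activation** $(u,v)$, with $u\ne v$, node $u$ may send one packet to $v$. The packet is received, and can be sent onward, once the activation has finished. This may happen at once or later.

The sequence is arbitrary and may depend on earlier decisions of the policy. Different packets may arrive at different terminals. An online policy sees the events one at a time. We allow a central controller that knows the current state, and we do not charge for control messages. Section V shows how the slotted wireless model of [1] fits this description.

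The *deficit* $D_a$ of a terminal $a$ is the number of packets that have arrived but have not been received by $a$. If a single source generates packets at rate $\lambda$ and all deficits are $o(t)$ at time $t$, then every terminal receives distinct packets at rate $\lambda$. This is the throughput criterion of [1].

As a benchmark we consider *coded schemes*. Packets are independent uniform symbols, and the events do not depend on their values. An activation carries one symbol, which may be any function of what the sender knows. The deficit of a terminal is then the conditional entropy, in symbols, of the arrived packets given its observations.

## III. The Cut-Set Bound and Balanced Relays

### A. A necessary condition

A *cut* is a set $W\subseteq V$ that contains a terminal. An activation $(u,v)$ *enters* $W$ if $u\notin W$ and $v\in W$. It *leaves* $W$ if $u\in W$ and $v\notin W$. For an interval $I$ of events, let $A_W(I)$ be the number of arrivals outside $W$, and let $C_W(I)$ be the number of activations entering $W$.

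**Lemma 1.** *Fix an event sequence. Suppose that some scheme, possibly coded and offline, keeps all deficits at most $B$ up to some time. Then $A_W(I)\le C_W(I)+B$ for every cut $W$ and every interval $I$ up to that time.*

*Proof.* See Appendix A.

### B. Balanced relays

Let $\mathrm{out}_x(I)$ and $\mathrm{in}_x(I)$ count the activations from and to a node $x$ during $I$.

**Definition 1.** Let $\sigma\ge1$ be an integer. An event sequence is *$\sigma$-admissible* if, for every interval $I$,

$$A_W(I)\le C_W(I)+\sigma\qquad\text{for every cut }W, \tag{1}$$

$$\mathrm{out}_x(I)\le \mathrm{in}_x(I)+\sigma\qquad\text{for every relay }x, \tag{2}$$

and at most $\sigma$ activations toward any one node are unfinished at any time.

Condition (1) allows a cut to be fully loaded forever. Condition (2) places no restriction on the terminals. It holds with $\sigma=2$ if the activations come in *two-way contacts*, meaning consecutive pairs $(u,v),(v,u)$. A multiplicative relaxation of (2) is not possible.

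**Lemma 2.** *For every $\delta>0$ there is a static network with the following properties. Each relay has outgoing capacity at most $1+\delta$ times its incoming capacity. No uncoded policy gives all receivers more than $3/4$ of the minimum cut rate.*

*Proof.* See Appendix B.

## IV. The Multicast Algorithm

Throughout this section the input is $\sigma$-admissible, and

$$s=10n\sigma,\qquad h=m(s+2\sigma).$$

### A. System state by means of requests

Each terminal $a$ has a set $P_a$ of packets *committed* to it. These are the packets that arrived at $a$ or have been dispatched toward $a$. Each relay $x$ keeps one packet queue for each terminal $b$. Let $Q_x^b$ be its length, including packets still in transit to $x$.

Each relay also holds requests. A request has a *type*, which is either a terminal or the null type $0$. Let $O_x^b$ be the number of requests of type $b$ at $x$, and let $O_x$ be the total. Initially every relay holds $s$ null requests and no packets.

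An activation $(u,v)$ is handled by the following *exchange*.

1. Node $v$ passes one request to $u$. If $v$ is a terminal, it creates a request of type $v$. If $v$ is a relay, it takes a request from its stock, and adds a null request if fewer than $s$ remain. Let $b$ be the type passed.
2. If $u$ is a relay, it stores the request. If it has a received packet in its queue for $b$, it removes one and sends it.
3. If $u$ is a terminal, the request disappears. If $b\notin\{0,u\}$, then $u$ may choose a packet that it has received and that is not in $P_b$, add it to $P_b$, and send a copy.
4. If $v$ is a relay, any packet sent joins its queue for $b$. Otherwise $v=b$, and the packet is delivered.

Only terminals duplicate packets. Two choices remain open: the request in step 1 and the packet in step 3. The following bounds hold however they are made.

**Lemma 3.** *For every relay $x$ and terminal $a$,*

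$$s\le O_x\le s+\sigma,\qquad Q_x^a+O_x^a\le s+2\sigma. \tag{3}$$

*The number of packets in $P_a$ that $a$ has not received is at most*

$$h+\sigma-\sum_{x\in H}O_x^a. \tag{4}$$

*Proof.* See Appendix C.

### B. The margin of a cut

We extend packet deficits from nodes to sets. Let $Z(W)$ be the number of arrived packets that are committed to no terminal in $W$. Write $O_x^W=\sum_{b\in W\cap T}O_x^b$. The *margin* of $W$ is

$$f(W)=h|T\setminus W|+s|W\cap H|+2\sigma\big(n^2-|W|^2\big)+\sigma+\sum_{x\in H\setminus W}O_x^W-Z(W). \tag{5}$$

The first four terms form a fixed allowance. The fifth counts the requests of $W$ that have left $W$ and are still waiting at relays. A cut therefore earns credit as soon as one of its requests crosses it, even if no packet was available at that moment.

A cut is *critical* if $f(W)\le\sigma$. The next lemma is the key to the policy.

**Lemma 4.** *Suppose that all cuts have nonnegative margin, and let $W$ be critical.*

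1. *Every relay $x\in W$ has $O_x^W>O_x/2$.*
2. *Every relay $x\notin W$ has $O_x^W<O_x$.*
3. *Every terminal $a\notin W$ has received a packet that is committed to no terminal of $W$.*

*Moreover, any two critical cuts are disjoint or nested.*

*Proof.* See Appendix D.

Two different mechanisms prevent critical cuts from crossing. If they share a terminal, the quadratic term in (5) does so. If they share only relays, each would have to own a majority of the requests at a shared relay.

### C. The multicast policy

By Lemma 4, the critical cuts containing a given node form a chain. This gives meaning to "smallest" and "largest" below.

> **Algorithm 1: Multicast policy $\pi^*$**
>
> At an activation $(u,v)$, find the critical cuts of the current state. Carry out the exchange with the following choices.
>
> 1. *Request, if $v$ is a relay.* If the activation enters a critical cut, pass a request whose type lies in the smallest such cut. Otherwise, if it leaves a critical cut, pass a request whose type is not in the largest such cut. Otherwise pass any request.
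> 2. *Packet, if $u$ is a terminal and the request has type $b\notin\{0,u\}$.* If some critical cut contains $b$ but not $u$, take the largest one. Send a packet that $u$ has received and that is committed to no terminal of this cut. If there is no such cut, send any received packet outside $P_b$, if one exists.

**Theorem 1.** *On every $\sigma$-admissible sequence, $\pi^*$ is well defined and, at all times,*

$$D_a\le\big(2n^2+(10n+2)km\big)\sigma\le4n^3\sigma\qquad\text{for every terminal }a.$$

*A relay stores at most $(10n+2)\sigma$ packets per terminal. Each decision takes time polynomial in $n$ and $\sigma$.*

*The parameter $\sigma$ may also be raised during the run. The same bounds hold with its current value, provided that the history, including the event being handled, is admissible for that value.*

*Proof.* See Appendix E.

By the last statement, $\sigma$ need not be known in advance. The controller can use the least value for which the history is admissible. Combining Theorem 1 with Lemma 1 gives a comparison with coding.

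**Corollary 1.** *Suppose that the activations come in two-way contacts and finish at once. If some offline coded scheme keeps all deficits at most an integer $B\ge2$, then $\pi^*$ keeps them at most $4n^3B$, without knowing $B$.*

The bound in Theorem 1 must grow at least linearly with $n$. Take a directed path from a source through $n-2$ relays to a receiver. In each round, $\sigma$ packets arrive, and then each link is activated $\sigma$ times, starting from the last link. This sequence is $\sigma$-admissible. Data advances one hop per round, so the deficit reaches $(n-1)\sigma$ under any scheme.

### D. Delivery of individual packets

Theorem 1 bounds the number of missing packets, but a particular packet may remain missing forever. At full load this cannot be avoided while the deficits stay bounded. It can be avoided if they may grow arbitrarily slowly.

**Lemma 5.** *Consider sequences with a single source and infinitely many arrivals, in which every activation eventually finishes.*

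1. *With three terminals, no deterministic uncoded online policy both delivers every packet and keeps the deficits bounded on every $1$-admissible sequence.*
2. *Let $\rho(t)\ge0$ be any nondecreasing, unbounded integer function. On $\sigma$-admissible sequences, a variant of $\pi^*$ delivers every packet to every terminal, with deficits at most $4n^3(\sigma+n\rho(t))$ after $t$ events.*

*Proof.* See Appendix F.

## V. Link Scheduling under Interference

We now let the controller choose the activations. In slot $\tau$, $A(\tau)\le c$ packets arrive at a source $r\in T$. The controller sees a nonempty set $\Gamma(\tau)$ of feasible vectors $\mu=(\mu_{uv})$, with entries in $\{0,\dots,c\}$. This set is closed under lowering entries. The controller picks one vector, and link $(u,v)$ carries up to $\mu_{uv}$ packets, which are usable from the next slot. In the model of [1], $\Gamma$ is fixed and consists of the rates supported by one set of non-interfering links.

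**Definition 2.** A sequence $\mu^*(\tau)\in\operatorname{conv}\Gamma(\tau)$ is a *balanced witness* if there is a function $\sigma^*(t)=o(t)$ such that (1) and (2) hold with burst $\sigma^*(t)$ on all intervals of slots in $[1,t]$. Here $\mu^*_{uv}(\tau)$ is counted as the number of activations of $(u,v)$ in slot $\tau$.

A witness may depend on the entire future, and the controller does not know it. The controller keeps counters $Y_v^j$ for $j\in T\setminus\{r\}$ and $v\ne j$, and a counter $B_x$ for each relay. All start at zero. We set $Y_j^j=0$, and $B_v=0$ for terminals $v$.

> **Algorithm 2: Scheduling and forwarding in slot $\tau$**
>
> 1. Choose $\mu\in\Gamma(\tau)$ to maximize
> $$\sum_{u,v}\mu_{uv}\Big(\sum_j(Y_u^j-Y_v^j)^++B_v-B_u\Big).$$
> 2. Let $\sigma$ be $2nc$ plus the largest value that the sum of all counters has taken so far. Present the arrivals, and then $\mu_{uv}$ activations of each link $(u,v)$, to $\pi^*$.
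> 3. Put $\phi_{uv}^j=\mu_{uv}$ if $Y_u^j>Y_v^j$, and $\phi^j_{uv}=0$ otherwise. Update
> $$Y_v^j\leftarrow\Big(Y_v^j+A(\tau)\mathbf 1[v=r]+\sum_u\phi_{uv}^j-\sum_w\phi_{vw}^j\Big)^+,$$
> $$B_x\leftarrow\Big(B_x+\sum_w\mu_{xw}-\sum_u\mu_{ux}\Big)^+.$$

Step 1 is the usual max-weight problem. Under primary interference it is a maximum-weight matching.

**Theorem 2.** *On every input that has a balanced witness, Algorithm 2 gives $D_a(t)=o(t)$ for every terminal $a$.*

*Proof.* See Appendix G.

Call the network *full duplex* if every $\mu\in\Gamma(\tau)$ is dominated by a symmetric vector in $\Gamma(\tau)$. For a fixed set $\Gamma$, the cut-set bound is

$$\lambda_{\rm cut}=\max_{\beta\in\operatorname{conv}\Gamma}\ \min_{\text{cuts }W\not\ni r}\ \sum_{u\notin W,\,v\in W}\beta_{uv}.$$

Let $\lambda_{\rm bal}$ be the same maximum, restricted to vectors $\beta$ whose outgoing rate is at most their incoming rate at every relay.

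**Corollary 2.**

1. *In a full-duplex network with arbitrary time variation, Algorithm 2 has deficits $o(t)$ whenever some offline coded scheme does.*
2. *For fixed $\Gamma$ and bounded i.i.d. arrivals of mean $\lambda\le\lambda_{\rm bal}$, every terminal receives distinct packets at rate $\lambda$ with probability one. If the network is full duplex or has no relays, then $\lambda_{\rm bal}=\lambda_{\rm cut}$. If $\Gamma$ is closed under reversing all links, then $\lambda_{\rm bal}\ge\lambda_{\rm cut}/2$.*

*Proof.* In part 1, the schedule of the coded scheme satisfies (1) with burst $o(t)$, by Lemma 1. Replacing each vector by a symmetric one that dominates it gives a balanced witness.

In part 2, a maximizer for $\lambda_{\rm bal}$, used in every slot, is a witness by the strong law of large numbers. In a full-duplex network, every $\beta\in\operatorname{conv}\Gamma$ is dominated by a symmetric vector in $\operatorname{conv}\Gamma$. If $\Gamma$ is closed under reversal, the average of $\beta$ and its reverse is feasible and symmetric, and it retains at least half of every cut. ∎

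The rates in part 2 are also attainable with precomputed trees [4], and the factor two parallels [13]. The new content of Theorem 2 is that neither trees nor stationarity are needed.

## VI. Receivers with Different Rates

The theorem of [4] says more than we have used. In a fixed balanced network, every node can receive distinct packets at its own max-flow rate, all at the same time. This is useful when any sufficiently large set of packets has value, as with a file that was erasure-coded before transmission. We now give an online version.

Number the nodes $1,\dots,n$. Node $1$ is the source and holds infinitely many distinct packets. Activations finish at once. Arrivals are replaced by *demand events*, each of which raises a counter $d_j$, $j\ge2$, by one. The counters start at zero, and $d_j(I)$ denotes the increase during $I$. Let $R_j$ be the number of distinct packets received by $j$.

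**Theorem 3.** *Suppose that $d_2\ge d_3\ge\dots\ge d_n$ at all times and that (2) holds at every node $x\ge2$. Suppose also that*

$$d_{\min W}(I)\le C_W(I)+\sigma \tag{6}$$

*for every interval $I$ and every nonempty $W\subseteq\{2,\dots,n\}$. Then a deterministic, centralized, uncoded online policy that knows $\sigma$ ensures, at all times,*

$$R_j\ge d_j-9n^22^n\sigma\qquad\text{for every }j\ge2.$$

*Proof.* See Appendix H.

For example, suppose that every set separating $j$ from the source is offered $\lambda_j$ activations per slot, up to a bounded burst. Number the nodes by decreasing $\lambda_j$ and take $d_j=\lfloor\lambda_j\tau\rfloor$ in slot $\tau$. If the nodes are balanced, each node $j$ then receives at least rate $\lambda_j$, however the links vary.

Here every receiver is also a relay. The policy turns activations into virtual links from smaller to larger indices. It thereby builds a DAG online, in which the incoming rate of each node keeps pace with its demand. This is the quantity that determines the capacity of a DAG in [1].

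## VII. Conclusion

When relays are balanced, plain forwarding attains the multicast cut-set bound online, at full load and with polynomial deficits. Three questions remain open. The optimal deficit in Theorem 1 lies between order $n\sigma$ and order $n^3\sigma$. We do not know whether the exponential lag in Theorem 3 is necessary. Finally, our controller uses global state, and it would be valuable to obtain the same guarantees with a distributed rule.

## Appendix

### A. Proof of Lemma 1

Let $J$ be the set of packets that arrive outside $W$ during $I$. Condition on all other packets and on any randomness of the scheme. Symbols sent before $I$ do not depend on $J$. Hence everything observed in $W$ by the end of $I$ is a function of the at most $C_W(I)$ symbols sent into $W$ during $I$. The conditional entropy of $J$ at a terminal of $W$ is therefore at least $A_W(I)-C_W(I)$. It is also at most the deficit of that terminal. ∎

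### B. Proof of Lemma 2

Start with the butterfly network of [2]. It has source $r$, receivers $t_1,t_2$, and unit-capacity links

$$ra,\quad rb,\quad at_1,\quad bt_2,\quad aw,\quad bw,\quad wz,\quad zt_1,\quad zt_2.$$

Its minimum cut is $2$. Only the relays $a,b,z$ have more outgoing than incoming capacity. Replace the incoming link of each by a path of new relays, whose rational link capacities rise from $1$ to $2$ by factors of at most $1+\delta$. The minimum cut is unchanged, and every relay now has the required property.

Let $S_a,S_b,S_z$ be the sets of packets received by $a,b,z$ in $t$ slots. Each has size at most $t$, and $S_z\subseteq S_a\cup S_b$. The numbers of distinct packets at the two receivers therefore sum to at most

$$|S_a\cup S_z|+|S_b\cup S_z|\le|S_a|+|S_b|+|S_z|\le3t.$$

So the common rate is at most $3/2$. Scaling makes all capacities integral. ∎

### C. Proof of Lemma 3

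The quantity $O_x-s$ starts at zero. It rises by one at each activation from $x$. It falls by one at each activation to $x$, unless it is zero. It therefore equals the maximum of $\mathrm{out}_x(I)-\mathrm{in}_x(I)$ over intervals ending at the present, including the empty interval. By (2), it lies in $[0,\sigma]$.

When $x$ passes on a request of type $a$, it gains at most one packet for $a$, so $Q_x^a+O_x^a$ does not rise. When $x$ accepts such a request and sends a packet, the sum is unchanged. If it accepts the request and sends nothing, then all packets counted by $Q_x^a$ are still in transit. In that case $Q_x^a\le\sigma$, and the new sum is at most $s+2\sigma$. This proves (3).

A packet of $P_a$ that $a$ has not received is either counted by some $Q_x^a$ or is in transit to $a$. There are at most $\sum_xQ_x^a+\sigma$ such packets. Summing (3) over the relays gives (4). ∎

### D. Proof of Lemma 4

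We compare $W$ with cuts that differ from it in one node, using $f(W)\le\sigma$ and $1\le|W|\le n$.

For a relay $x\in W$,

$$0\le f(W\setminus\{x\})=f(W)-s+2\sigma(2|W|-1)+O_x^W.$$

Hence $O_x^W\ge(6n+1)\sigma>(s+\sigma)/2\ge O_x/2$. This is part 1.

For a relay $x\notin W$,

$$0\le f(W\cup\{x\})=f(W)+s-2\sigma(2|W|+1)-O_x^W.$$

Hence $O_x^W\le s-5\sigma<O_x$. This is part 2.

For a terminal $a\notin W$, let $N=Z(W)-Z(W\cup\{a\})$. This is the number of packets committed to $a$ but to no terminal of $W$. We have

$$0\le f(W\cup\{a\})=f(W)-h-2\sigma(2|W|+1)+\sum_{x\in H\setminus W}O_x^a+N.$$

Thus $N\ge h+5\sigma-\sum_{x\in H}O_x^a$, which exceeds (4). So $a$ has received one of these packets. This is part 3.

Now suppose that two critical cuts $W_1,W_2$ intersect and that neither contains the other. If they share no terminal, they share a relay $x$. Part 1 then gives $O_x^{W_1}+O_x^{W_2}>O_x$. This is impossible, because the two terms count requests of different types.

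If they share a terminal, then their union and intersection are both cuts. The function $W\mapsto\sum_{x\in H\setminus W}O_x^W$ counts the arcs entering $W$ in the digraph with $O_x^b$ arcs from each relay $x$ to each terminal $b$. It is therefore submodular. So is $-Z(W)$, which differs by a constant from $|\bigcup_{a\in W\cap T}P_a|$. The linear terms of (5) are modular, and

$$|W_1\cup W_2|^2+|W_1\cap W_2|^2-|W_1|^2-|W_2|^2=2|W_1\setminus W_2|\,|W_2\setminus W_1|\ge2.$$

Consequently,

$$f(W_1\cup W_2)+f(W_1\cap W_2)\le f(W_1)+f(W_2)-4\sigma<0, \tag{7}$$

which contradicts the hypothesis. ∎

### E. Proof of Theorem 1

The proof has four steps. We establish an invariant, derive the deficit bound, allow $\sigma$ to grow, and bound the running time.

**Step 1: The invariant.** Let $y(W)$ be the maximum of $A_W(I)-C_W(I)$ over intervals ending at the present, including the empty interval. By (1), $0\le y(W)\le\sigma$. An arrival outside $W$ raises $y(W)$ by one. An activation entering $W$ lowers it by one unless it is zero. Other events leave it unchanged. We prove by induction that

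$$f(W)\ge\sigma-y(W)\qquad\text{for every cut }W. \tag{8}$$

This holds initially, by (5). It implies that all margins are nonnegative, so Lemma 4 applies before each event.

An arrival inside $W$ changes neither side of (8). An arrival outside $W$ lowers both sides by one.

Consider an activation $(u,v)$. We first show that the request can be chosen as prescribed, and that its type $b$ has the following property.

> (R) The type $b$ lies in every critical cut that the activation enters, and in no critical cut that it leaves.

If $v$ is a terminal, then $b=v$ and (R) is immediate. Suppose that $v$ is a relay.

If a critical cut is entered, let $W_0$ be the smallest one. By Lemma 4(1), $v$ holds a request with type in $W_0$. Every entered critical cut contains $W_0$. A critical cut that is left contains $u$ but not $v$. It is not nested with $W_0$, so it is disjoint from $W_0$. Hence (R) holds.

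If no critical cut is entered, the critical cuts that are left, if any, form a chain. Lemma 4(2) supplies a request with type outside the largest one. Again (R) holds.

The packet prescribed in step 2 of Algorithm 1 exists by Lemma 4(3). Thus the policy is well defined.

An activation moves one request and cannot increase $Z$. It therefore lowers any margin by at most one. A noncritical cut has margin at least $\sigma+1$, so it satisfies (8) afterward.

Let $W$ be critical. If $b\notin W$, then $f(W)$ does not change. By (R), $W$ is not entered, so (8) is preserved.

Suppose that $b\in W$. Taking the request from $v$ changes $f(W)$ by $-\mathbf 1[v\notin W]$. This also holds when $v$ is a terminal, since then $v=b\in W$. The effect at $u$ falls into three cases.

- If $u$ is a relay outside $W$, it stores the request, and $f(W)$ rises by one.
- If $u$ is a terminal outside $W$, then $W$ is contained in the largest critical cut that contains $b$ but not $u$. The chosen packet was therefore committed to no terminal of $W$. So $Z(W)$ falls by one, and $f(W)$ rises by one.
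- If $u\in W$, then $f(W)$ does not fall.

The total change in $f(W)$ is thus at least

$$\mathbf 1[u\notin W]-\mathbf 1[v\notin W].$$

By (R), the activation does not leave $W$. Hence the change is nonnegative, and it is at least one if $W$ is entered. This proves (8).

**Step 2: The deficit.** The inequality $f(\{a\})\ge0$ gives

$$Z(\{a\})\le h(k-1)+2\sigma n^2-\sigma+\sum_{x\in H}O_x^a.$$

Adding (4), we obtain

$$D_a\le kh+2\sigma n^2=\big(2n^2+(10n+2)km\big)\sigma.$$

Since $km\le n^2/4$ and $n\ge2$, this is at most $4n^3\sigma$. The storage bound follows from (3).

**Step 3: Raising $\sigma$.** To raise $\sigma$ by $\Delta$, update $s$ and $h$, and give each relay $10n\Delta$ null requests. Then $O_x-s$ is unchanged, and (3) remains true. The first four terms of (5) equal $\sigma$ times a positive integer that does not depend on $\sigma$. Every margin therefore rises by at least $\Delta$, and (8) is preserved.

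**Step 4: Running time.** As shown in Appendix D, the formula (5) defines a submodular function on all subsets of $V$. Evaluating it involves only the packets that are not committed to every terminal. There are at most $4kn^3\sigma$ of these. A submodular function can be minimized in polynomial time from its values, also when specified nodes must be included or excluded [21, Ch. 45].

To list the critical cuts containing a given terminal, decide the membership of the nodes one at a time. Abandon a branch when its constrained minimum exceeds $\sigma$. Every surviving branch leads to a critical cut, and these cuts form a chain of length at most $n$. Thus $O(n^2)$ minimizations per terminal suffice. ∎

### F. Proof of Lemma 5

For part 1, take a source $r$ and two further terminals $a,b$, with activations that finish at once. Use two kinds of rounds:

- An *$a$-round* is an arrival, followed by $(a,b)$ and then $(r,a)$.
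- A *$b$-round* is an arrival, followed by $(b,a)$ and then $(r,b)$.

Every sequence of rounds is $1$-admissible. Each round has one arrival and one activation entering $\{a,b\}$. Call this activation *wasted* if it brings no packet that is new to the pair. After each round, the number of packets held by neither node equals the number of wasted activations so far.

Suppose that a policy delivers every packet. Play one $a$-round. If its activation $(r,a)$ is not wasted, then $a$ holds a packet that $b$ lacks. In that case, play $b$-rounds until $b$ receives it. This must happen, and the packet can come only from $r$, which wastes an activation. Repeating this construction makes the deficits unbounded.

For part 2, flood the packets one at a time, in order of arrival. Start the $i$th flood once packet $i$ has arrived, $\rho(t)\ge i$, and the previous flood has ended. A flood takes an activation if the sender holds the flooded copy and no such copy has yet been sent to the receiver. It ends when all terminals have the copy. Each flood takes at most $n-1$ activations.

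Every flood ends. Otherwise, the nodes to which its copy is never sent would form a cut that excludes the source. By (1), this cut is entered infinitely often. It would therefore be entered after all nodes outside it hold the copy, which is a contradiction.

Give all remaining events to $\pi^*$. Those among the first $t$ events form a $(\sigma+n\rho(t))$-admissible sequence, so Theorem 1 applies. ∎

### G. Proof of Theorem 2

Let $q(\tau)$ be the vector of all counters at the start of slot $\tau$. The update has the form $q(\tau+1)=(q(\tau)+g(\tau))^+$, where $g(\tau)$ is determined by $A(\tau)$, $\mu$ and $\phi$.

**Step 1: The value of $\sigma$ is valid.** On an interval $I$ of slots ending with slot $\tau$, we have $\sum_Ig\le q(\tau+1)$ in every coordinate. The coordinate of a relay $x$ gives $\mathrm{out}_x(I)-\mathrm{in}_x(I)\le\|q(\tau+1)\|_1$.

For a cut $W\not\ni r$, choose a terminal $j\in W$ and sum the coordinates $Y_v^j$ over $v\notin W$. Flows between nodes outside $W$ cancel, and $0\le\phi^j\le\mu$. This gives $A_W(I)-C_W(I)\le\|q(\tau+1)\|_1$. Cuts containing $r$ have $A_W(I)=0$.

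An interval of events consists of completed slots and parts of at most two more slots. Those parts add at most $2nc$ to either bound. At most $nc$ activations toward a node are unfinished. Hence the history is admissible for the value of $\sigma$ in Algorithm 2. By Theorem 1, it remains to show that $\max_{\tau\le t}\|q(\tau)\|_1=o(t)$.

**Step 2: The counters grow sublinearly.** The terms of $\langle q,g\rangle$ that depend on the decision are

$$-\sum_{j,u,v}\phi_{uv}^j(Y_u^j-Y_v^j)+\sum_{u,v}\mu_{uv}(B_u-B_v).$$

Thus Algorithm 2 minimizes $\langle q(\tau),g(\tau)\rangle$ over all $\mu\in\operatorname{conv}\Gamma(\tau)$ and all real $\phi^j$ with $0\le\phi^j\le\mu$. For all such choices, $\|g\|_2\le\|g\|_1\le G$, where $G$ depends only on $n$ and $c$.

Fix $t$. Put $\eta=\max\{1,\sigma^*(t)\}$ and $L=\lceil\sqrt{\eta t}\rceil$. Consider an interval $I\subseteq[1,t]$ of at most $L$ slots that starts with slot $\tau_0$ and has $A(I)$ arrivals.

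By the max-flow min-cut theorem, the capacities $\sum_I\mu^*$ support a flow of value $(A(I)-\eta)^+$ from $r$ to each other terminal $j$. On each link, divide this flow among the slots in proportion to $\mu^*(\tau)$. This defines comparison decisions whose increments satisfy $\sum_Ig^*\le\eta$ in every coordinate.

In each slot,

$$\|q(\tau+1)\|_2^2-\|q(\tau)\|_2^2\le2\langle q(\tau),g^*(\tau)\rangle+G^2.$$

Moreover, $\|q(\tau)-q(\tau_0)\|_2\le G(\tau-\tau_0)$ and $\|q(\tau_0)\|_1\le Gt$. Summing over $I$ shows that $\|q\|_2^2$ rises by at most $2\eta Gt+G^2L^2$.

Every initial segment of $[1,t]$ is a union of at most $t/L+1$ such intervals. For large $t$ we have $\eta\le t$, and so

$$\max_{\tau\le t}\|q(\tau)\|_2^2\le(t/L+1)(2\eta Gt+G^2L^2)=O\big(\eta^{1/2}t^{3/2}\big)=o(t^2).$$

The dimension of $q$ is fixed, so the claim follows. ∎

### H. Proof of Theorem 3

Put $s=10n\sigma$ and $M=18n^2\sigma$. We describe how requests move, prove an invariant for them, add the packets, and finally count deliveries.

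**Step 1: The request graph.** Keep a directed multigraph on the nodes, and let $O(S,S')$ be its number of arcs from $S$ to $S'$. Between events, every arc $(x,b)$ has $x>b$. It represents a request of $b$ held by $x$. Initially each $x\ge2$ has $s$ arcs $(x,1)$. The *surplus* of a node is its out-degree minus its in-degree. Each $j\ge2$ also has a counter $z_j$, initially zero, which rises by one at each of its demand events.

At an activation $(u,v)$, add the arc $(u,v)$. If $v\ge2$ and its surplus is now below $s$, also add an arc $(v,1)$. Put $v_0=v$. For $i=0,1,\dots$, as long as $v_i>u$, *split at $v_i$* as follows.

- Choose an arc $(v_i,v_{i+1})$ by the rule in Step 2.
- Replace the arcs $(u,v_i)$ and $(v_i,v_{i+1})$ by $(u,v_{i+1})$.
- Lower $z_{v_i}$ by one, unless it is zero.

This produces $v_0>v_1>\dots>v_\ell$ with $v_\ell\le u$. If $v_\ell=u$, delete the resulting loop. Splits preserve every surplus. As in Appendix C, the surplus of each $x\ge2$ therefore lies in $[s,s+\sigma]$ between events and before each split.

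**Step 2: Choosing the splits.** For a nonempty set $W\subseteq\{2,\dots,n\}$, call $\min W$ its *leader*. Define

$$f(W)=s|W|+2\sigma(n^2-|W|^2)+O(V\setminus W,W)-z_{\min W}.$$

Call $W$ critical if $f(W)\le\sigma$. Define $y(W)$ as in Appendix E, with the demands of the leader in place of arrivals. By (6), $0\le y(W)\le\sigma$.

We maintain $f(W)\ge\sigma-y(W)$. This holds initially. It is preserved by a demand event and by the arcs added at the start of an activation. It remains to handle one split, before which all margins are nonnegative.

*Critical sets are disjoint or nested.* Suppose that critical sets $W_1,W_2$ intersect, that neither contains the other, and that their leaders are $j_1\le j_2$. Put $S=W_1\cap W_2$.

If $j_2\in W_1$, then the union has leader $j_1$ and the intersection has leader $j_2$. The $z$ terms cancel, and (7) gives a contradiction.

Otherwise $j_1<j_2$, and each $W_i\setminus S$ still has leader $j_i$. Removing $S$ from $W_i$ changes the number of entering arcs by

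$$O(S,W_i\setminus S)-O(V\setminus W_i,S).$$

The sets $W_i\setminus S$ are disjoint, and the sets $V\setminus W_i$ cover $V\setminus S$. The two changes therefore sum to at most $O(S,V\setminus S)-O(V\setminus S,S)$. This is the total surplus of $S$, which is at most $(s+\sigma)|S|$. Each quadratic term rises by at most $4n\sigma|S|$. Hence

$$f(W_1\setminus S)+f(W_2\setminus S)\le2\sigma+(s+\sigma-2s+8n\sigma)|S|=2\sigma-(2n-1)\sigma|S|<0.$$

This is again a contradiction.

*A harmless split exists.* Write the split as replacing $(u,x)$ and $(x,b)$ by $(u,b)$, where $u<x$ and $b<x$. It lowers $O(V\setminus W,W)$ by one in two cases, and otherwise leaves it unchanged:

$$\text{(a) } x\in W\text{ and }u,b\notin W;\qquad\text{(b) }x\notin W\text{ and }u,b\in W.$$

Noncritical sets can afford this loss. Sets with leader greater than $x$ are unaffected. A critical set with leader $x$ has $z_x>0$, since $s>\sigma$, so the decrease of $z_x$ compensates it.

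Consider a critical set $W$ with leader less than $x$. Adding or removing $x$ does not change its leader. If $x\in W$, then

$$0\le f(W\setminus\{x\})\le\sigma-s+4n\sigma+O(\{x\},W),$$

so $x$ has an arc into $W$. If $x\notin W$, then

$$0\le f(W\cup\{x\})\le s-5\sigma+O(V,\{x\})-O(\{x\},W).$$

The out-degree of $x$ is at least $s+O(V,\{x\})$, so $x$ has an arc to a node outside $W$.

Among the critical sets with leader less than $x$, take the smallest one that contains $x$ but not $u$, and choose $b$ inside it. It is disjoint from every critical set that contains $u$ but not $x$. If there is no set of the first kind, choose $b$ outside the largest critical set that contains $u$ but not $x$. If there is none of either kind, choose any arc. Then neither (a) nor (b) occurs for these sets, and the invariant is preserved.

Between events, all arcs point to smaller indices. For $x\ge2$, the number of arcs leaving $\{x,\dots,n\}$ equals the total surplus of that set, which is at most $n(s+\sigma)$. This bounds every in-degree and out-degree. Together with $f(\{j\})\ge0$, it gives

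$$O(\{x\},\{b\})\le M,\qquad z_j\le s+2\sigma n^2+n(s+\sigma)\le M. \tag{9}$$

**Step 3: Moving the packets.** Each $j\ge2$ has a set $P_j$ of committed packets, which includes all packets that it has received. Each packet $p\in P_j$ that $j$ has not received has a *custodian for $j$*. This is a node $x>j$ with $p\in P_x$. The custodian itself may still be waiting for $p$.

After the splits of an activation $(u,v)$ have produced $v_0>\dots>v_\ell$, choose packets $p_\ell,\dots,p_0$ as follows. Some of them may be undefined.

1. If $2\le v_\ell<u$ and $u$ has received a packet of which it is the custodian for $v_\ell$, let $p_\ell$ be such a packet. Otherwise leave $p_\ell$ undefined.
2. For $i=\ell-1,\dots,0$, do the following.
   - If $p_{i+1}$ is defined and is not in $P_{v_i}$, put $p_i=p_{i+1}$. Otherwise let $p_i$ be any packet held by $u$ and not in $P_{v_i}$, if one exists.
   - If $p_i$ is defined, add it to $P_{v_i}$.
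   - If $p_{i+1}$ is defined, make $v_i$ its custodian for $v_{i+1}$.
3. If $p_0$ is defined, send it from $u$ to $v_0$.

Node $u$ holds all these packets, and at most one is transmitted. Each new custodian has the relevant packet in its committed set. The procedure is therefore feasible and preserves the custody property.

Let $Q_x^b$ be the number of packets of which $x$ is the custodian for $b\ge2$. Put $F_b=|P_b|-R_b=\sum_{x>b}Q_x^b$. We show by downward induction on $b$ that, at all times,

$$F_b\le M(2^{n-b}-1). \tag{10}$$

For $b=n$, we have $F_n=0$. For $x>b$, consider the sum $Q_x^b+O(\{x\},\{b\})$ between events. It starts at zero. An increase of $Q_x^b$ is always accompanied by the removal of an arc $(x,b)$. The addition of such an arc is accompanied by a decrease of $Q_x^b$, unless $x$ has received none of the packets concerned. In that case $Q_x^b\le F_x$. By (9) and the induction hypothesis, the sum never exceeds

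$$M+M(2^{n-x}-1)=M2^{n-x}.$$

Summing over $x>b$ proves (10).

**Step 4: Counting deliveries.** Put $L_1=0$ and $L_j=M\sum_{i=2}^j2^{n-i}$. We prove by induction on $j\ge2$ that $d_j-R_j\le L_j$ at all times. First we claim that, between events,

$$d_j-|P_j|\le z_j+L_{j-1}. \tag{11}$$

This holds initially, and a demand event of $j$ raises both sides by one. An activation $(u,v)$ lowers $z_j$ only if it splits at $j$, and then by at most one. In that case $u<j$, and there are two possibilities.

If $P_j$ gains a packet, (11) is preserved. Otherwise $P_j$ contains every packet held by $u$. Then $u\ne1$, and

$$d_j-|P_j|\le d_u-R_u\le L_u\le L_{j-1}.$$

So (11) holds in this case too.

Combining (9), (10) and (11) gives

$$d_j-R_j\le M+L_{j-1}+M(2^{n-j}-1)=L_j<M2^{n-1}=9n^22^n\sigma.\qquad∎$$
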